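# Sharp Tail, Moment and Stability Estimates for Two Stage Conic Stochastic Programs with Full Random Recourse and Absolutely Continuous Data

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study two stage linear conic stochastic programs whose data, including the whole recourse matrix, have a density. The cone is any closed convex pointed cone with nonempty interior, and no bound on dual solutions or condition numbers is assumed. We show that the reciprocal of the second stage value is a linear coordinate along certain rank-one lines of recourse matrices.

Suppose that the density is weakly differentiable on the whole data space and that the second stage is almost surely strictly feasible and finite. Then, for $p>1$, the $L^p$ norm of the recourse cost is at most $1/(p-1)$ times that of a logarithmic derivative of the density. Under Fisher information bounds, optimal values are Hölder continuous of order $1/3$ in the Kantorovich metric. The constant $1/(p-1)$ and the exponent $1/3$ are best possible.

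Suppose instead that a smooth law with a weighted integrable gradient is conditioned on complete recourse and compact solution sets, and that the recourse matrix has more rows than columns. Then the recourse cost has tail $G(x)/t+o(1/t)$ for an explicit simple recourse function $G$. The empirical objective based on $N$ samples, divided by $\log N$, converges to $G$ in probability. For conditioned standard normal data, empirical solutions converge in probability to the feasible point of least norm, whatever the first stage cost vector. Almost surely, they are nevertheless dense in the feasible set.

**Key words:** conic optimization, random recourse, quantitative stability, Hardy inequality, empirical approximation.

**MSC:** 90C15, 90C31, 60F05.

## 1 Introduction

Consider the two stage stochastic program
$$\min\Big\{F_P(x):=d^Tx+\int_\Xi\theta(x,\xi)\,dP(\xi):\ x\in X\Big\},\tag{1.1}$$
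where $X\subset\mathbb R^n$ is nonempty, compact and convex, and
$$\theta(x,\xi):=\inf\{c^Ty:\ y\in\mathbb R^m,\ Ay+Tx-b\in K\}.\tag{1.2}$$
Here $K\subset\mathbb R^k$ is a closed convex pointed cone with nonempty interior, and $\xi=(A,c,T,b)$ has law $P$. The optimal value and solution set of (1.1) are denoted by $v(P)$ and $S(P)$.

For linear programs with a fixed matrix $A$, almost sure finiteness and second moments of the data make $\theta$ integrable. It has been known since Walkup and Wets [16] that this fails when $A$ is random. Rachev and Römisch [10] proved Lipschitz stability of $v$ in a Fortet–Mourier metric for fixed recourse. Römisch and Wets [13] and Han and Chen [6] treated random recourse through continuity properties of the second stage feasible sets. Duan, Xu, Guo and Zhang [4] carried this approach to second-order cones. They assume the Slater condition, compact solution sets and a uniform bound on dual solutions, and they propose general cones and other metrics for further study. Problem-dependent transport costs were recently considered in [9].

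The uniform bound in [4] excludes the main difficulty of random recourse. In the problem $\min\{y:ay\ge1\}$ with $a$ uniform on $(0,1)$, every scenario is well posed, but the value $1/a$ is not integrable. In this paper we show that, for data with a density, this example describes the singularity of $\theta$ for every cone. Our main results are as follows.

1. With $h=b-Tx$, replacing $A$ by $A+rhc^T$ adds $r$ to $1/\theta$, as long as both problems are strictly feasible with finite nonzero values. For $k>m$ this gives an exact formula for the law of the nonzero values of well-posed problems (Theorems 3.1 and 3.2).

2. If the density $\rho$ is weakly differentiable and (1.2) is almost surely strictly feasible and finite, then for $p>1$
$$\|\theta(x,\cdot)\|_{L^p(P)}\le\frac1{p-1}\big\|h^T(\nabla_A\log\rho)\,c\big\|_{L^p(P)}$$
(Theorem 3.3). Under Fisher information bounds we deduce Hölder stability of the exact order $1/3$ and the empirical rate $N^{-1/2}$. The cone and the size of the second stage enter only through these bounds (Theorems 3.4 and 4.1).

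3. If $k>m$ and a smooth density is cut off where complete recourse or compactness of solutions is lost (Assumption 4.1), we find the exact $1/t$ term in the tail of the random function $\theta(\cdot,\xi)$. We also find the limit and the $1$-stable fluctuations of the empirical problems (Theorems 4.2 and 4.3, Corollary 4.1).

These results concern laws with densities, so they complement those of [4], where general laws are allowed.

The closest probabilistic work concerns Renegar's condition number [11], which bounds $|\theta|$ from above. Tail bounds for such condition numbers are known for Gaussian perturbations of linear programs [5] and, for arbitrary cones, for uniformly random subspaces [1]. They are upper bounds with dimension-dependent constants and do not decide integrability. Our rank-one identity reduces to the Sherman–Morrison formula for square linear systems, and to the effect of adding a constant to all payoffs for matrix games. Averaging over rank-one perturbations is an idea from spectral theory [14]. The passage from tails to stable limits follows the standard point process method [12].

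Section 2 collects background material. Section 3 contains the structure, moment and stability theorems. Empirical approximations are studied in Section 4, and Section 5 concludes.

## 2 Preliminary

Vectors carry the Euclidean norm and matrices the Frobenius norm. We write $\mathbb B$ for the closed unit ball, $t_\pm=\max\{\pm t,0\}$, and $\Rightarrow$ for convergence in law. The dual cone $K^*$ is again pointed with nonempty interior.

The data space is $\Xi=\mathbb R^{k\times m}\times\Xi'$, where $\Xi'$ is an affine subspace of the space of triples $(c,T,b)$, possibly a single point. Densities are taken with respect to Lebesgue measure on $\Xi$. The model of [4] is obtained when $K$ is a product of second-order cones and $T$ and $b$ vanish in the rows that appear inside the norms.

**Definition 2.1.** The Kantorovich, or first order Fortet–Mourier, distance is
$$\zeta_1(P,Q):=\sup\Big\{\Big|\int f\,d(P-Q)\Big|:\ f\text{ bounded and 1-Lipschitz}\Big\}.$$
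The inverse growth function of (1.1) is
$$\psi_P^{-1}(t):=\sup\{\operatorname{dist}(x,S(P)):\ x\in X,\ F_P(x)\le v(P)+t\}.$$

For a triple $(A,h,c)$ put
$$\operatorname{val}(A,h,c):=\inf\{c^Ty:Ay-h\in K\},\qquad\Lambda(A,c):=\{\lambda\in K^*:A^T\lambda=c\}.$$
Thus $\theta(x,\xi)=\operatorname{val}(A,b-Tx,c)$. The function $\operatorname{val}$ is Borel, since its strict sublevel sets are projections of $\sigma$-compact sets. The dual problem maximizes $h^T\lambda$ over $\Lambda(A,c)$.

By separation, the Slater condition ($Ay-h\in\operatorname{int}K$ for some $y$) is equivalent to
$$\mu\in K^*,\quad A^T\mu=0,\quad h^T\mu\ge0\quad\Longrightarrow\quad\mu=0.\tag{2.1}$$
A feasible problem has a nonempty compact solution set if and only if
$$Ay\in K,\quad c^Ty\le0\quad\Longrightarrow\quad y=0.\tag{2.2}$$

**Definition 2.2.** A triple is *admissible* if (2.1) holds and its value is finite. It is *well posed* if (2.1) and (2.2) hold. We apply the same terms to $(x,\xi)$ through the triple $(A,b-Tx,c)$.

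An admissible triple has a dual solution and no duality gap [3]. The next lemma is standard [3, 11], and we include its short proof.

**Lemma 2.1.** Fix $h$ and $c$. The set of $A$ for which $(A,h,c)$ is well posed is open. If $A,A'$ belong to it, with values $\theta,\theta'$ and primal-dual solutions $(y,\lambda)$ and $(y',\lambda')$, then
$$-\lambda^T(A'-A)y'\le\theta'-\theta\le-\lambda'^T(A'-A)y.\tag{2.3}$$
On this set the value is locally Lipschitz in $A$. Where both solutions are unique, it is differentiable with gradient $-\lambda y^T$.

**Proof.** Conditions (2.1) and (2.2) are open by compactness of the unit spheres. A Slater point stays feasible near $A$, so the values are locally bounded above. An unbounded sequence of primal solutions for matrices tending to $A$ would therefore violate (2.2) after normalization. Hence primal solutions and values are locally bounded. In the same way, (2.1) bounds the dual solutions.

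The inequalities $\lambda^T(A'y'-h)\ge0$ and $\lambda'^T(Ay-h)\ge0$ are exactly (2.3), and the Lipschitz property follows. If $(y,\lambda)$ is unique, then $(y',\lambda')\to(y,\lambda)$ as $A'\to A$, and (2.3) gives the gradient. ∎

**Lemma 2.2.** (Hardy's inequality [7, Theorem 327].) Let $1<p<\infty$, and let $g$ be locally absolutely continuous on $[0,\infty)$ with $g(0)=0$. Then
$$\int_0^\infty|g|^ps^{-p}\,ds\le\Big(\frac p{p-1}\Big)^p\int_0^\infty|g'|^p\,ds.$$
The constant is best possible, even for $g\in C_c^\infty(0,\infty)$.

Fix a simplex $\Delta$ with $X\subset\operatorname{int}\Delta$, with vertices $x^0,\dots,x^n$ and barycenter $\bar x$. Let $\mathcal K$ be the cone of continuous convex functions on $\Delta$, with the supremum norm $\|\cdot\|_\Delta$. Each $x\in\Delta$ satisfies $(n+1)\bar x=x+nx'$ for some $x'\in\Delta$. Hence, for $f\in\mathcal K$ and $a\ge0$,
$$\max_jf(x^j)\le a,\quad f(\bar x)\ge-a\quad\Longrightarrow\quad\|f\|_\Delta\le(2n+1)a.\tag{2.4}$$

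**Lemma 2.3.** There is a constant $C_0$, depending only on $X$ and $\Delta$, such that independent identically distributed $f_i\in\mathcal K$ with $\mathbb E\|f_1\|_\Delta^2<\infty$ satisfy
$$\mathbb E\sup_X\Big|\frac1N\sum_{i=1}^Nf_i-\mathbb Ef_1\Big|\le C_0N^{-1/2}\big(\mathbb E\|f_1\|_\Delta^2\big)^{1/2}.$$

**Proof.** Each $f\in\mathcal K$ is Lipschitz on $X$ with constant $2\|f\|_\Delta/\operatorname{dist}(X,\partial\Delta)$. The claim is therefore the bracketing maximal inequality for a class that is Lipschitz in a finite-dimensional parameter [15, Theorems 2.7.11 and 2.14.2]. ∎

## 3 Integrability and quantitative stability for full random conic recourse

### 3.1 Rank-one lines

In this subsection $h$ and $c$ are fixed and nonzero, and $D:=hc^T$. If $h=0$ or $c=0$, every admissible triple has value zero.

**Theorem 3.1.** Let $(A,h,c)$ and $(A+rD,h,c)$ be admissible, with values $\theta$ and $\theta'$. Then
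$$\theta-\theta'=r\theta\theta'\qquad\text{and}\qquad\theta\theta'\ge0.\tag{3.1}$$
Consequently, on each line parallel to $D$, either all admissible points have value zero, or there is a point $A_0$ such that they all lie on one of the half-lines $\{A_0+sD:\pm s>0\}$ and have value $1/s$.

**Proof.** Let $\lambda,\lambda'$ be dual solutions of the two problems. For every $y$ feasible for the first,
$$0\le\lambda'^T(Ay-h)=\lambda'^T\big((A+rD)y-r\,h\,c^Ty-h\big)=(1-r\theta')\,c^Ty-\theta'.$$
Letting $c^Ty\to\theta$ gives $\theta-\theta'\ge r\theta\theta'$. Exchanging the two problems gives the reverse inequality.

Thus $\theta$ and $\theta'$ vanish together. Otherwise $1/\theta'=1/\theta+r$, and the matrix $A_0:=A-D/\theta=A+rD-D/\theta'$ satisfies $A_0^T\lambda=A_0^T\lambda'=0$.

Suppose that $\theta\theta'<0$. The vector $\mu=|\theta'|\lambda+|\theta|\lambda'$ lies in $K^*$, and it is nonzero because $K^*$ is pointed. It satisfies $h^T\mu=0$, and so $A^T\mu=A_0^T\mu=0$. This contradicts (2.1). ∎

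We next identify the end points $A_0$. Put
$$\mathcal R(A):=\{y:Ay\in K\},\qquad\mathcal N(A):=\{\mu\in K^*:A^T\mu=0\}.$$
Let $\Sigma$ be the set of matrices $A_0$ for which both cones are rays, and let $\bar y=\bar y(A_0)$ and $\bar\lambda=\bar\lambda(A_0)$ be their unit generators. The intersections of the two cones with the unit spheres are upper semicontinuous in $A$. So $\Sigma$ is a Borel set, and $\bar y,\bar\lambda$ are continuous on it. Note that $\Sigma$ does not depend on $h$ or $c$.

Let $\mathcal H$ be the Hausdorff measure of dimension $km-1$, and let
$$U_\pm:=\{A:\ (A,h,c)\text{ is well posed and }\pm\operatorname{val}(A,h,c)>0\}.$$

**Theorem 3.2.** Let $k>m$. For every Borel function $f\ge0$,
$$\int_{U_\pm}f(A)\,dA=\int_\Sigma(h^T\bar\lambda)_\pm\,(c^T\bar y)_\pm\int_0^\infty f(A_0\pm sD)\,ds\,d\mathcal H(A_0).\tag{3.2}$$
Whenever the weight is nonzero and $s>0$, the triple $(A_0\pm sD,h,c)$ is well posed with value $\pm1/s$. Moreover, $\mathcal H(\Sigma)>0$.

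**Proof.** Let $\Sigma_\pm$ be the part of $\Sigma$ where the weight is nonzero, and put $U'_\pm:=\{A_0+sD:A_0\in\Sigma_\pm,\ \pm s>0\}$.

*Step 1: $U'_\pm\subset U_\pm$.* Let $A=A_0+sD\in U'_\pm$. The vectors
$$y_s=\frac{\bar y}{s\,c^T\bar y},\qquad\lambda_s=\frac{\bar\lambda}{s\,h^T\bar\lambda}$$
are positive multiples of $\bar y$ and $\bar\lambda$. They satisfy $Ay_s-h=A_0y_s\in K$, $A^T\lambda_s=c$ and $c^Ty_s=h^T\lambda_s=1/s$. Hence they are optimal.

Any primal solution $y$ has $A_0y=Ay-h\in K$, and any dual solution $\lambda$ has $A_0^T\lambda=0$. So both solutions are unique. This implies (2.1) and (2.2), since a vector violating either condition could be added to a solution.

*Step 2: almost every $A\in U_\pm$ lies in $U'_\pm$.* By Lemma 2.1 and Rademacher's theorem, we may assume that the value is differentiable at $A$. Since $k>m$, we may also assume that $h\notin\operatorname{range}A$.

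Let $\theta\ne0$ be the value and $(y,\lambda)$ any solution pair. For $A'=A-\varepsilon wc^T$, the left inequality in (2.3) reads $\theta'-\theta\ge\varepsilon\theta'\lambda^Tw$. It holds for both signs of $\varepsilon$, so the derivative in the direction $-wc^T$ equals $\theta\lambda^Tw$. As $w$ is arbitrary, $\lambda$ is unique. The right inequality with $A'=A-\varepsilon hu^T$ shows likewise that $y$ is unique.

Put $A_0=A-D/\theta$. Then $y\in\mathcal R(A_0)$ and $\lambda\in\mathcal N(A_0)$. Let $z\in\mathcal R(A_0)$. For small $\varepsilon>0$, a positive multiple $\tilde y$ of $y+\varepsilon z$ has $c^T\tilde y=\theta$. It satisfies $A\tilde y-h=A_0\tilde y\in K$, so it is optimal, and therefore $z\in\mathbb Ry$. Since $A_0y=Ay-h\ne0$ and $K$ is pointed, $\mathcal R(A_0)=\mathbb R_+y$.

The same argument and the pointedness of $K^*$ give $\mathcal N(A_0)=\mathbb R_+\lambda$. As $c^Ty=h^T\lambda=\theta$, we have $A_0\in\Sigma_\pm$.

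*Step 3: change of variables.* The function $\tau=1/\operatorname{val}(\cdot,h,c)$ is locally Lipschitz on the open set $U_\pm$. At $A_0+sD\in U'_\pm$, Lemma 2.1 gives
$$\nabla\tau=s^2\lambda_sy_s^T,\qquad\|\nabla\tau\|^{-1}=(h^T\bar\lambda)(c^T\bar y).$$
Also $U'_\pm\cap\{\tau=s\}=\Sigma_\pm+sD$. Apply the coarea formula to $f1_{U'_\pm}/\|\nabla\tau\|$ and exchange the integrals. This gives (3.2). The exchange is allowed because almost every level set of $\tau$, and hence $\Sigma_\pm$, has $\sigma$-finite measure. The same is true of $\Sigma$, which is covered by the sets $\Sigma_+$ with rational $h,c$.

Finally, take $e\in\operatorname{int}K$, $\mu\in\operatorname{int}K^*$ and an injective $A$ with first column $e$. The triple $(A,e,A^T\mu)$ is well posed, and its value is at least $\mu^Te>0$. So $U_+\ne\emptyset$ for this $h$ and $c$, and (3.2) forces $\mathcal H(\Sigma)>0$. ∎

### 3.2 Moments and stability

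Let $P$ have a density $\rho\in W^{1,1}_{\rm loc}(\Xi)$. This regularity is required on all of $\Xi$, so $\rho$ cannot jump at the boundary of its support. Define, $P$-almost everywhere,
$$\beta_x(\xi):=(b-Tx)^T\,\frac{\nabla_A\rho(\xi)}{\rho(\xi)}\,c.$$

**Theorem 3.3.** Fix $x\in\mathbb R^n$.

(i) For every $t>0$,
$$P\big((x,\xi)\text{ is admissible},\ |\theta(x,\xi)|>t\big)\le\frac{\mathbb E|\beta_x|}{2t}.$$

(ii) If $(x,\xi)$ is almost surely admissible, then for $1<p<\infty$,
$$\|\theta(x,\cdot)\|_{L^p(P)}\le\frac1{p-1}\|\beta_x\|_{L^p(P)}.\tag{3.3}$$

**Proof.** Fix $(c,T,b)$ with $D=(b-Tx)c^T\ne0$, and decompose the matrix space into lines parallel to $D$. For almost all $(c,T,b)$ and almost all lines, the restriction of $\rho$ has an integrable, locally absolutely continuous version $q(s)$ with $q'=\beta_xq$. By Fubini's theorem, it suffices to prove the corresponding inequalities on each such line.

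Lines without an admissible point of nonzero value contribute nothing to the left sides. On the other lines, Theorem 3.1 lets us choose the origin and orientation so that admissible points have $s>0$ and $|\theta|=1/s$. A change of orientation only changes the sign of $q'$.

Part (i) follows from
$$\int_0^{1/t}q\,ds\le\frac{\sup q}t\le\frac1{2t}\int_{\mathbb R}|q'|\,ds.$$

In (ii), almost sure admissibility gives $q=0$ on $(-\infty,0)$ for almost every line, and so $q(0)=0$. We may assume that $\int|\beta_x|^pq\,ds<\infty$. Then $g=q^{1/p}$ is locally absolutely continuous with $|g'|=|\beta_x|g/p$, as one sees by passing to the limit in $(q+\varepsilon)^{1/p}$. Lemma 2.2 yields
$$\int_0^\infty s^{-p}q\,ds\le(p-1)^{-p}\int_0^\infty|\beta_x|^pq\,ds.\qquad∎$$

**Remark 3.1.** For fixed $A$, the feasible right-hand sides form the convex cone $\operatorname{range}A-K$, and the Slater condition fails only on its boundary. So if $b$ varies freely in $\mathbb R^k$, the hypothesis of (ii) says only that $\theta(x,\xi)$ is almost surely finite. This is clearly necessary for (3.3).

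For stability we use the following class of laws, where $I,J>0$.

**Assumption 3.1.** For each $x\in X$, the pair $(x,\xi)$ is almost surely admissible. The law has a density $\rho$ with $\sqrt\rho\in W^{1,2}(\Xi)$, and
$$\mathbb E\|\nabla\rho/\rho\|^2\le I^2,\qquad\sup_{x\in X}\mathbb E\beta_x^2\le J^2.$$

The first quantity is the Fisher information. If $\|c\|\,\|b-Tx\|\le R$ almost surely for all $x\in X$, one may take $J=RI$.

For $\varepsilon>0$ put $\eta=(I\varepsilon)^{1/3}$, $M=J/\eta$ and $\sigma=\eta/I$. Let $\theta_M$ be $\theta$ truncated to $[-M,M]$, infinite values included. Let $\gamma_\sigma$ be the centered normal law with covariance $\sigma^2\,\mathrm{Id}$ on the direction space of $\Xi$. For an arbitrary law $Q$ on $\Xi$, define
$$F_Q^\varepsilon(x):=d^Tx+\int\theta_M(x,\xi)\,d(Q*\gamma_\sigma)(\xi).$$

**Theorem 3.4.** Let $P$ satisfy Assumption 3.1.

(i) For every law $Q$ on $\Xi$ with $\zeta_1(P,Q)\le\varepsilon$,
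$$\sup_X|F_P-F_Q^\varepsilon|\le\tfrac52J(I\varepsilon)^{1/3}.$$

(ii) If $Q$ also satisfies Assumption 3.1, then
$$|v(P)-v(Q)|\le4J\big(I\zeta_1(P,Q)\big)^{1/3},\tag{3.4}$$
$$\emptyset\ne S(Q)\subset S(P)+\psi_P^{-1}\Big(8J\big(I\zeta_1(P,Q)\big)^{1/3}\Big)\mathbb B.\tag{3.5}$$

**Proof.** Fix $x\in X$. Theorem 3.3 gives $\mathbb E\theta^2\le J^2$. Since $(|\theta|-M)_+\le\theta^2/(4M)$,
$$\int|\theta-\theta_M|\,dP\le J\eta/4.$$

Put $g=\sqrt\rho$ and $g_z=g(\cdot-z)$. From $\|g_z-g\|_2\le\|\langle z,\nabla g\rangle\|_2$ we get
$$\int\|g_z-g\|_2^2\,d\gamma_\sigma(z)\le\sigma^2I^2/4.$$
Now $|g_z^2-g^2|\le2g|g_z-g|+|g_z-g|^2$, so the Cauchy–Schwarz inequality gives
$$\Big|\int\theta_M\,d(P*\gamma_\sigma-P)\Big|\le\sigma IJ+M\sigma^2I^2/4=\tfrac54J\eta.$$
Thus $|F_P-F_P^\varepsilon|\le\frac32J\eta$.

The function $\theta_M(x,\cdot)*\gamma_\sigma$ is Lipschitz with constant $M/\sigma$. Hence $|F_P^\varepsilon-F_Q^\varepsilon|\le M\varepsilon/\sigma=J\eta$, and (i) follows.

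In (ii) we also have $|F_Q-F_Q^\varepsilon|\le\frac32J\eta$, so $\sup_X|F_P-F_Q|\le4J\eta$. At an admissible pair, the convex function $\theta(\cdot,\xi)$ is finite near $x$ and therefore continuous at $x$. Together with the uniform $L^2$ bound, this makes $F_P$ and $F_Q$ continuous on $X$. Both solution sets are thus nonempty and compact, and each $x\in S(Q)$ satisfies $F_P(x)\le v(P)+8J\eta$. Taking $\varepsilon=\zeta_1(P,Q)$ proves (3.4) and (3.5). ∎

**Proposition 3.1.** For every cone $K$ and all $m<k$, the constant in (3.3) and the exponent in (3.4) are best possible, already when only $A$ is random.

**Proof.** Take $T=0$, $b=h$ and $c$ with $U_+\ne\emptyset$. By Step 2 above and Fubini's theorem, there is a ball $V\subset U_+$ in a hyperplane orthogonal to $D$ such that $\tau$ is Lipschitz on $V$ and almost every $B\in V$ lies in $U'_+$.

Let $B$ have density $\chi^2$ with $\chi\in C_c^\infty(V)$. Let $s>0$ be independent of $B$ with density $q$, and put $A=B+(s-\tau(B))D$. Almost surely the triple is well posed and $\theta=1/s$. The density of $A$ at $B+rD$ is $\chi(B)^2q(r+\tau(B))/\|D\|$. Hence $\beta_x=q'(s)/q(s)$, and the Fisher information is at most $C(1+\int q'^2/q)$.

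Choosing $q=|g|^p$ with $g\in C_c^\infty(0,\infty)$ turns (3.3) into Hardy's inequality, whose constant is sharp.

Next let $W$ have density $g^2$ with $g\in C_c^\infty(1,2)$, and let $0<\delta<1/4$. Under both $P$ and $Q$ let $s=W$ with probability $1-\delta^2$. Otherwise let $s=\delta W$ under $P$ and $s=2\delta W$ under $Q$. Then $\int q'^2/q\le8\int g'^2$ in both cases, so Assumption 3.1 holds with $I,J$ independent of $\delta$. However,
$$\zeta_1(P,Q)\le2\|D\|\delta^3,\qquad v(P)-v(Q)=\tfrac\delta2\,\mathbb EW^{-1}\ge\tfrac\delta4.\qquad∎$$

## 4 Empirical approximations with smooth and conditioned densities

Let $\xi_1,\xi_2,\dots$ be independent with law $P$. Put $P_N=N^{-1}\sum_{i\le N}\delta_{\xi_i}$ and $\theta_i=\theta(\cdot,\xi_i)$. When the density has no jump and $\beta_x$ is square integrable, the usual rate holds.

**Theorem 4.1.** Let $P$ have a density in $W^{1,1}_{\rm loc}(\Xi)$. Suppose that, for $x\in\{x^0,\dots,x^n,\bar x\}$, the pair $(x,\xi)$ is almost surely admissible and $\mathbb E\beta_x^2\le J^2$. Then
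$$\mathbb E|v(P_N)-v(P)|\le\mathbb E\sup_X|F_{P_N}-F_P|\le CJN^{-1/2},$$
where $C$ depends only on $X$ and $\Delta$. For $0<\alpha<1$, with probability at least $1-\alpha$,
$$S(P_N)\subset S(P)+\psi_P^{-1}\big(2CJ\alpha^{-1}N^{-1/2}\big)\mathbb B.$$

**Proof.** The Slater condition at the vertices extends to a neighborhood of $\Delta$, so $\theta_1\in\mathcal K$ almost surely. By (2.4) and Theorem 3.3, $\mathbb E\|\theta_1\|_\Delta^2\le(2n+1)^2(n+2)J^2$. Apply Lemma 2.3 and Markov's inequality. ∎

We now consider a smooth law from which the bad scenarios have been discarded. Let
$$\mathcal C:=\{\xi\in\Xi:\ \mathcal N(A)=\{0\}\text{ and (2.2) holds}\}.$$
This is the open set of data with complete recourse and nonempty compact solution sets. On $\mathcal C$ the set $\Lambda(A,c)$ is nonempty and compact, and $(x,\xi)$ is well posed for every $x\in\mathbb R^n$.

**Assumption 4.1.** We have $k>m$, and $P$ has density $1_{\mathcal C}\,\rho$. Here $\rho\ge0$ is continuously differentiable and integrable on $\Xi$, and
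$$\int_\Xi\|c\|\,(\|b\|+\|T\|)\,\|\nabla_A\rho\|\,d\xi<\infty.$$

Every nondegenerate normal law conditioned on $\mathcal C$ has a density of this form. The next lemma shows that, near $\Sigma$, the rescaled dual feasible set collapses to a segment.

**Lemma 4.1.** Fix $h,c\ne0$, and write $A_s=A_0+sD$.

(i) If $A_0\in\Sigma_+$, then $(A_s,c)$ satisfies the conditions defining $\mathcal C$ for all small $s>0$. As $s\downarrow0$, the set $s\Lambda(A_s,c)$ converges in Hausdorff distance to the segment $[0,\bar\lambda/h^T\bar\lambda]$.

(ii) If $A_0\in\Sigma_-$, then $\mathcal N(A_s)\ne\{0\}$ for all $s<0$ close to zero.

**Proof.** The closure of the convex cone $A_0^TK^*$ is the dual cone of $\mathcal R(A_0)=\mathbb R_+\bar y$. So $A_0^TK^*$ contains the open half-space $\{u:u^T\bar y>0\}$.

(i) A vector $\mu$ belongs to $s\Lambda(A_s,c)$ exactly when
$$\mu\in K^*,\qquad A_0^T\mu=s(1-h^T\mu)c.$$
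Taking the inner product with $\bar y$ gives $h^T\mu\le1$. An unbounded sequence of such $\mu$ with $s\downarrow0$ would yield, after normalization, a unit vector $\mu'\in\mathcal N(A_0)$ with $h^T\mu'\le0$. This is impossible, since $h^T\bar\lambda>0$. Hence the sets are uniformly bounded for small $s$, and all their limit points lie on the stated segment.

Each set contains $s\lambda_s=\bar\lambda/h^T\bar\lambda$. Write $c=A_0^T\mu_0$ with $\mu_0\in K^*$. For small $s$ the set also contains $s\mu_0/(1+sh^T\mu_0)$, which tends to $0$. Convexity now gives the convergence.

Since $\Lambda(A_s,c)$ is nonempty and bounded, $\mathcal N(A_s)=\{0\}$. Condition (2.2) holds by Theorem 3.2.

(ii) Write $-c=A_0^T\mu_0$ with $\mu_0\in K^*$. For $s<0$ close to zero, $\mu_0+(1-sh^T\mu_0)\lambda_s$ is a nonzero element of $\mathcal N(A_s)$. ∎

On $\Sigma\times\Xi'$ consider the measure and the hinge function
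$$d\pi:=(c^T\bar y)_+\,\rho(A_0,c,T,b)\,d\mathcal H(A_0)\,d(c,T,b),\qquad\ell(x):=\big(\bar\lambda^T(b-Tx)\big)_+.$$
Define the simple recourse function
$$G(x):=\int_{\Sigma\times\Xi'}\big(\bar\lambda^T(b-Tx)\big)_+\,d\pi.\tag{4.1}$$
Let $\nu$ be the image of $d\pi\otimes r^{-2}dr$, $r>0$, under the map to $r\ell$, restricted to $\mathcal K\setminus\{0\}$. Both $G$ and $\nu$ depend on $\rho$ only through its values on $\Sigma\times\Xi'$.

**Theorem 4.2.** Under Assumption 4.1, $G$ is finite and convex on $\mathbb R^n$, and for every $x$,
$$\lim_{t\to\infty}tP(\theta(x,\xi)>t)=G(x),\qquad\lim_{t\to\infty}tP(\theta(x,\xi)<-t)=0.\tag{4.2}$$
In particular, $\theta(x,\cdot)$ is not integrable if $G(x)>0$. Moreover,
$$\lim_{t\to\infty}t\,\mathbb E\varphi(\theta_1/t)=\int\varphi\,d\nu\tag{4.3}$$
for every bounded Borel function $\varphi$ on $\mathcal K$ that vanishes near $0$ and is $\nu$-almost everywhere continuous.

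**Proof.** Fix $x\in\Delta$ and $a>0$, and put $h=b-Tx$. Let $\varphi$ be bounded, Borel and $\nu$-almost everywhere continuous. Write $\xi^s=(A_0+shc^T,c,T,b)$. Formula (3.2) with $s=u/t$ gives
$$t\,\mathbb E\big[\varphi(\theta_1/t);\ \theta_1(x)>at\big]=\int_{\Xi'}\!\int_\Sigma\ell(x)(c^T\bar y)_+\int_0^{1/a}(1_{\mathcal C}\rho)(\xi^{u/t})\,\varphi\Big(\frac{\theta(\cdot,\xi^{u/t})}t\Big)\,du\,d\mathcal H\,d(c,T,b).$$

By (3.2), $\rho$ is integrable on almost every half-line with nonzero weight. On such a half-line,
$$\sup_{s\ge0}\rho(\xi^s)\le\int_0^\infty|h^T\nabla_A\rho(\xi^s)\,c|\,ds.$$
By (3.2) again, the integral of the right side against $\ell(x)(c^T\bar y)_+\,d\mathcal H\,d(c,T,b)$ is at most $\int_\Xi|h^T\nabla_A\rho\,c|\,d\xi<\infty$. This proves that $G(x)<\infty$ and provides a dominating function.

By Lemma 4.1(i) and duality, $\xi^{u/t}\in\mathcal C$ for large $t$, and $\theta(\cdot,\xi^{u/t})/t\to\ell/(u\ell(x))$ uniformly on $\Delta$. Dominated convergence and the substitution $r=1/(u\ell(x))$ yield
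$$t\,\mathbb E\big[\varphi(\theta_1/t);\ \theta_1(x)>at\big]\to\int\varphi(f)1_{\{f(x)>a\}}\,d\nu(f).\tag{4.4}$$
The same computation with the lower sign in (3.2), together with Lemma 4.1(ii), gives $tP(\theta_1(x)<-at)\to0$. Taking $\varphi=1$ proves (4.2) on $\Delta$, and $\Delta$ can be chosen arbitrarily large. Convexity of $G$ is clear from (4.1).

For (4.3), choose $a$ such that $\varphi=0$ on $\{\|f\|_\Delta\le(2n+1)a\}$. By (2.4), every $f\in\mathcal K$ with $f(\bar x)\ge-a$ satisfies
$$\varphi(f)=\sum_{j=0}^n\varphi(f)\,1_{\{f(x^i)\le a\text{ for all }i<j\}}\,1_{\{f(x^j)>a\}}.$$
The event $\theta_1(\bar x)<-at$ has probability $o(1/t)$, and $\nu$ is carried by nonnegative functions. The sets $\{f(x^i)=a\}$ are $\nu$-null because of the integration in $r$. So (4.4) applies to each term of the sum. ∎

Put $F^N(x):=d^Tx+\mathbb E[\theta_1(x);\ \|\theta_1\|_\Delta\le N]$. Let $\{f_i\}$ be a Poisson process with intensity $\nu$, and for $0<\delta<1$ let
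$$Z_\delta:=\sum_{\|f_i\|_\Delta>\delta}f_i-\int_{\delta<\|f\|_\Delta\le1}f\,d\nu.$$

**Theorem 4.3.** Let Assumption 4.1 hold.

(i) As $\delta\downarrow0$, $Z_\delta$ converges in probability in $C(X)$ to a limit $Z$. Each $Z(x)$ is $1$-stable with Lévy measure $G(x)r^{-2}dr$ on $(0,\infty)$. Furthermore,
$$F_{P_N}-F^N\Rightarrow Z\ \text{ in }C(X),\qquad F^N/\log N\to G\ \text{ uniformly on }X.$$

(ii) For every $d$, in probability,
$$\frac{v(P_N)}{\log N}\to\min_XG,\qquad\sup_{x\in S(P_N)}\operatorname{dist}\big(x,\operatorname{argmin}_XG\big)\to0.$$
If $G$ has a unique minimizer $x^*$ on $X$, then $v(P_N)-\min_XF^N\Rightarrow Z(x^*)$.

(iii) Almost surely, every function $G+f$ with $f\in\operatorname{supp}\nu$ is a cluster point of $F_{P_N}/\log N$ in $C(X)$.

**Proof.** (i) Spheres $\{\|f\|_\Delta=\delta\}$ are $\nu$-null. By (4.3), $N$ times the law of $\theta_1/N$, restricted to $\{\|f\|_\Delta>\delta\}$, converges weakly to the corresponding finite restriction of $\nu$. The Poisson limit theorem gives
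$$\frac1N\sum_{i\le N}\theta_i1_{\{\|\theta_i\|_\Delta>\delta N\}}-\mathbb E\big[\theta_1;\ \delta N<\|\theta_1\|_\Delta\le N\big]\Rightarrow Z_\delta.\tag{4.5}$$
Here the centering functions converge pointwise on $\Delta$ by (4.3), and hence uniformly on $X$ by convexity.

The difference between $F_{P_N}-F^N$ and the left side of (4.5) is the centered average of the functions $\theta_i1_{\{\|\theta_i\|_\Delta\le\delta N\}}$. By (4.3), $P(\|\theta_1\|_\Delta>t)\le C/t$ for all $t>0$. Therefore
$$\mathbb E\big[\|\theta_1\|_\Delta^2;\ \|\theta_1\|_\Delta\le\delta N\big]\le2C\delta N.$$
By Lemma 2.3, the difference has expected supremum $O(\sqrt\delta)$ on $X$, uniformly in $N$.

Apply the same two arguments to the terms with $\delta'N<\|\theta_i\|_\Delta\le\delta N$. Fatou's lemma gives $\mathbb E\sup_X|Z_\delta-Z_{\delta'}|=O(\sqrt\delta)$ for $\delta'<\delta$. So $Z$ exists, and the approximation theorem for weak convergence [2, Theorem 3.2] gives $F_{P_N}-F^N\Rightarrow Z$. The law of $Z(x)$ is identified by $\nu\{f(x)>a\}=G(x)/a$.

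Finally, put $m_x(t)=\mathbb E[\theta_1(x);\ \|\theta_1\|_\Delta\le t]$. By (4.3),
$$m_x(2t)-m_x(t)\to\int f(x)1_{\{1<\|f\|_\Delta\le2\}}\,d\nu=G(x)\log2.$$
Summing over dyadic scales gives $m_x(t)/\log t\to G(x)$ for $x\in\Delta$. Convexity makes the convergence uniform on $X$.

(ii) By (i), $F_{P_N}/\log N\to G$ uniformly on $X$ in probability. This gives the first two claims. The difference $v(P_N)-\min_XF^N$ lies between the values of $F_{P_N}-F^N$ at a minimizer of $F_{P_N}$ and at a minimizer of $F^N$. Both minimizers tend to $x^*$ in probability, so (i) gives the last claim.

(iii) Fix $f\in\operatorname{supp}\nu$ and $0<\varepsilon<\|f\|_\Delta$, and put $a_N=N\log N$. Let $E_N$ be the event that $\sup_X|a_N^{-1}\sum_{i<N}\theta_i-G|<\varepsilon$. Its probability tends to one, and $\sum a_N^{-1}=\infty$. Hence the ratio
$$\sum_{N=2}^{N'}a_N^{-1}1_{E_N}\Big/\sum_{N=2}^{N'}a_N^{-1}$$
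tends to one in $L^1$. It follows that $\sum a_N^{-1}1_{E_N}=\infty$ almost surely.

The event $E_N'=\{\|\theta_N/a_N-f\|_\Delta<\varepsilon\}$ is independent of $\xi_1,\dots,\xi_{N-1}$. By (4.3), its probability is at least a positive constant times $a_N^{-1}$ for large $N$. By Lévy's conditional Borel–Cantelli lemma, $E_N\cap E'_N$ occurs infinitely often almost surely. On this event $\sup_X|F_{P_N}/\log N-G-f|\le2\varepsilon+o(1)$. Now let $f$ run through a countable dense subset of $\operatorname{supp}\nu$, and let $\varepsilon\downarrow0$ along a sequence. ∎

For normal data the limit is explicit. The following setting includes the data space of [4], where $L$ consists of the vectors that vanish in the rows inside the norms.

**Corollary 4.1.** Let $k>m$, and let $L\subset\mathbb R^k$ be a subspace that meets $\operatorname{int}K$. Let $A$ and $c$ be unrestricted, and let $b$ and the columns of $T$ range over $L$. Let $P$ be the standard normal law on $\Xi$ conditioned on $\mathcal C$. Then
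$$G(x)=\kappa\sqrt{1+\|x\|^2}\qquad\text{with }0<\kappa<\infty.$$
For every $d$ and all measurable selections $x_N\in S(P_N)$, the following hold.

(i) The sequence $x_N$ converges in probability to the point of $X$ of least norm.

(ii) Almost surely, every point of $X$ is a cluster point of $(x_N)$.

(iii) If $0\in\operatorname{int}X$, then $(\log N)\,x_N\Rightarrow-(d+Y)/\kappa$, where $Y$ is a nondegenerate rotation invariant Cauchy vector.

**Proof.** The example at the end of the proof of Theorem 3.2 shows that $\mathcal C\ne\emptyset$. Let $\Pi$ be the orthogonal projection onto $L$. For $A_0\in\Sigma$ we have $\Pi\bar\lambda\ne0$, because $L$ meets $\operatorname{int}K$. For standard normal $b$ and $T$, the vector $(\bar\lambda^Tb,T^T\bar\lambda)$ is $\|\Pi\bar\lambda\|$ times a standard normal vector in $\mathbb R^{n+1}$. Together with $\mathcal H(\Sigma)>0$, this gives the formula for $G$. Part (i) follows from Theorem 4.3(ii).

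The same observation shows that $\operatorname{supp}\nu$ contains every affine function that is positive on $\Delta$. Given $x\in X$, choose such a function $f$ with gradient $-\nabla G(x)$. Then $x$ is the unique minimizer of $G+f$, and Theorem 4.3(iii) gives (ii).

For (iii), note that $(b,T)$ is independent of $(A,c)$ under $P$, and that $\theta_1(x)=\max_{\lambda\in\Lambda(A,c)}\lambda^T(b-Tx)$. So $\theta_1$ is almost surely differentiable at $0$, and its gradient $g_1$ has an orthogonally invariant law.

The vector of right partial derivatives at $0$ is a positively homogeneous map on $\mathcal K$, bounded by $C\|f\|_\Delta$. It is continuous at every $f$ that is differentiable at $0$, hence $\nu$-almost everywhere. By (4.3), $g_1$ is regularly varying of index one with a nonzero limit measure. The stable limit theorem [12] gives $Y_N:=N^{-1}\sum_{i\le N}g_i\Rightarrow Y$, with no centering because of symmetry.

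Put $R_1=\max_{\lambda\in\Lambda(A,c)}\|\Pi\lambda\|$. Given $(A,c)$, the event $\theta_1(0)\ge R_1$ has probability at least a positive absolute constant. So $P(R_1>t)\le C/t$ and $\mathbb E[R_1^2;R_1\le t]\le Ct$. Also $\mathbb E[\|\theta_1\|_\Delta^2\mid A,c]\le CR_1^2$. Therefore
$$\big|\mathbb E[\theta_1(0);R_1\le t]-m_0(t)\big|\le t^{-1}\mathbb E[\|\theta_1\|_\Delta^2;R_1\le t]+tP(R_1>t)\le C,$$
and $\mathbb E[\theta_1(0);R_1\le t]\sim\kappa\log t$.

The remainder $B_1(x)=\theta_1(x)-\theta_1(0)-g_1^Tx$ lies in $[0,2R_1\|Tx\|]$. Since $b-Tx$ has the law of $\sqrt{1+\|x\|^2}\,b$,
$$\mathbb E[B_1(x)\mid A,c]=\big(\sqrt{1+\|x\|^2}-1\big)\,\mathbb E[\theta_1(0)\mid A,c]\le CR_1\|x\|^2.$$
The Cauchy–Schwarz inequality between the first and third moments gives $\mathbb E[B_1(x)^2\mid A,c]\le CR_1^2\|x\|^{5/2}$.

Let $t_N=N(\log N)^{1/4}$ and fix $u\in\mathbb R^n$. The random variable
$$\frac{\log N}N\sum_{i\le N}B_i(u/\log N)\,1_{\{R_i\le t_N\}}$$
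has mean tending to $\kappa\|u\|^2/2$ and variance $O((\log N)^{-1/4})$. With probability tending to one, all the indicators equal one. Hence
$$\log N\,\big(F_{P_N}(u/\log N)-F_{P_N}(0)\big)=(d+Y_N)^Tu+\tfrac\kappa2\|u\|^2+o_P(1).$$
The left side is convex in $u$ and $(Y_N)$ is tight. So the expansion is locally uniform, and the minimizers equal $-(d+Y_N)/\kappa+o_P(1)$ [8]. Since $0\in\operatorname{int}X$, the constraint $x\in X$ is inactive with probability tending to one. This proves (iii). ∎

## 5 Conclusions

Along the lines $A+rhc^T$, a nonzero conic recourse value is the reciprocal of a coordinate. For data with a density, the behavior of that density on the hypersurface $\Sigma$ therefore separates two regimes.

Under almost sure admissibility and Fisher information bounds, the recourse cost is square integrable. The optimal value is then stable of the exact order $1/3$, and empirical values converge at the rate $N^{-1/2}$. For a smooth density cut off at the boundary of $\mathcal C$, the cost is not integrable wherever $G>0$. The empirical problems then approach, after division by $\log N$, a simple recourse problem in which $d$ does not appear. Thus the uniform bound on dual solutions in [4] can be replaced by regularity of the law, but it cannot simply be dropped.

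Our proofs need the law of $A$ to be regular in the direction $hc^T$. They do not cover sparsity patterns that exclude this direction, and the corresponding integrability question is left open.
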